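\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{{\sf THEOREM}}[section]
\newtheorem{lemma}{{\sf LEMMA}}[section]
\newtheorem{remark}{{\sf REMARK}}[section]
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spec}{\operatorname{spec}}

\title{Asymptotic Spectrum of the Drift Estimator of High-Dimensional Ornstein-Uhlenbeck Processes with Many Explosive Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\parskip8pt
\parindent0in

\begin{abstract}
This paper determines which explosive eigenvalues of the drift matrix $F$ of a $p$-dimensional Ornstein-Uhlenbeck process are found by the least squares estimator $\hat F_T$, when $p\to\infty$ and $T/p\to\tau$. The spectrum may be complex and may meet both half planes, and the noise may be degenerate. The answer is given by an obstacle problem in the right half plane. (1) The explosive eigenvalues of $\hat F_T$ have a deterministic limit distribution, which solves this problem. (2) The distance from an explosive eigenvalue $\la$ of $F$ to the spectrum of $\hat F_T$ is $\exp(-p\Phi_\tau(\la)+o(p))$, where $\Phi_\tau$ is the gap between the obstacle and the solution. (3) For purely explosive $F$ with well conditioned eigenvectors, consistency has a sharp threshold $\tau_*$. For normal $F$ and isotropic noise, every estimator fails below $\tau_*$ on small random perturbations of $F$. For instance, if the eigenvalues are equally spaced in $[1,2]$, the threshold is $T=p\log 8$.
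\end{abstract}

\section{Introduction}

Estimation of the drift of a linear stochastic differential equation from one trajectory is well understood in fixed dimension. Consider the Ornstein-Uhlenbeck process
\begin{equation}\label{ou}
dY_t=FY_t\,dt+A\,dW_t
\end{equation}
in $\mathbb{R}^p$ and the least squares estimator
\[
\hat F_T=\Big(\int_0^TdY_t\,Y_t'\Big)C_T^{-1},\qquad C_T=\int_0^TY_tY_t'\,dt .
\]
Basak and Lee \cite{BL}, following Lai and Wei \cite{LW}, showed that $\hat F_T\to F$ almost surely without any stability assumption. They require a RANK (controllability) condition on $(F,A)$, and they require the explosive eigenvalues of $F$, that is, those with positive real part, to be distinct. When all eigenvalues are explosive, they find that $\la_{\min}(C_T)$ grows like $e^{2\la_0T}$, where $\la_0$ is the least real part.

Our question comes from the second condition. The explosive part of the trajectory is essentially a single curve $e^{Ft}Z$, and distinctness makes its component exponentials linearly independent. If there are many exponentials, however, they are very nearly dependent, and it takes time before their differences rise above the noise. How long does this take, and which eigenvalues has the estimator found in the meantime?

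We show that the eigenvalues are found progressively, on the time scale $T\sim\tau p$, and we describe the explosive spectrum of $\hat F_T$ for every $\tau$. As an illustration, let $F$ be symmetric with eigenvalues $1/p,2/p,\dots,1$, and let $A=I$. Then an eigenvalue $\la$ is found with exponential accuracy exactly when
\[
\la>1/\cosh(\tau/2).
\]
Below this point the estimator has too few eigenvalues, and we give their density. In general the order of discovery is not that of the growth rates. If the eigenvalues fill $[1,2]$ evenly, the last ones to be found are those near $2/\sqrt3$.

Earlier work treats either exact coincidence of eigenvalues or times at which all of $F$ has been identified. In discrete time, least squares is inconsistent when an explosive root has several independent eigenvectors (Nielsen \cite{Ni}, Phillips and Magdalinos \cite{PM}). Otherwise, the finite time bounds of Faradonbeh, Tewari and Michailidis \cite{FTM} and of Sarkar and Rakhlin \cite{SR} apply. These contain the least eigenvalue of a Gram matrix of exponentials as an unevaluated constant, and they hold only once the explosive growth has overcome that constant. The bounds of Simchowitz et al.\ \cite{SMT} are for non-explosive systems. Naeem and Pajic \cite{NP} discuss the deterioration of least squares in high dimension. We know of no earlier limit spectrum, eigenvalue-wise rate or sharp threshold for a growing number of explosive roots.

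The closest results in form belong to numerical analysis. Kuijlaars \cite{Ku}, using Rakhmanov's constrained energy problem \cite{Ra}, described the eigenvalues of a Hermitian matrix that the Lanczos method finds. Beckermann, G\"uttel and Vandebril \cite{BGV} did the same for rational Krylov methods. Our separation assumption is of the kind used there. The passage from a sum of Cauchy determinants to a variational problem in Section 4, and its solution on the real line in the Appendix, follow the work of Lax and Levermore \cite{LL} on the Korteweg-de Vries equation. The new step is to connect this potential theory with $\hat F_T$, a non-normal random matrix whose eigenvalues lack the extremal and interlacing properties of Hermitian Ritz values. As in proofs of the circular law \cite{TV}, the main difficulty is a least singular value bound. We obtain one from the last Brownian increment before time $T$.

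Section 2 contains the assumptions and the main theorems. Section 3 reduces the spectrum of $\hat F_T$ to a deterministic approximation problem, which is solved in Section 4. The theorems on eigenvalues are proved in Section 5. Section 6 treats the threshold and ends with some remarks. The Appendix contains the facts needed about the obstacle problem.

\section{Basic Assumptions and the Main Theorems}

For each $p$ we are given a process (\ref{ou}), with real $p\times p$ matrices $F$ and $A$ and a deterministic $Y_0$. The matrix $A$ may be singular. The dependence on $p$ is suppressed, and all limits are taken as
\[
p\to\infty,\qquad T/p\to\tau\in(0,\infty).
\]
Almost sure statements hold under any coupling of the processes. A prime denotes the transpose and a star the conjugate transpose. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\HH=\{z:\re z>0\}$.

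Throughout, $MF=\Lambda M$ with $M$ invertible, $\Lambda={\rm diag}(\la_1,\dots,\la_p)$, and $|\la_i|\le\rho$ for a fixed $\rho$. The numbers $\|M\|$, $\|M^{-1}\|$, $\|A\|$ and $|Y_0|$ are at most $e^{o(p)}$. The measures $p^{-1}\sum_i\delta_{\la_i}$ converge vaguely on $\HH$ to a measure $\sigma\ne0$. We impose the two conditions of \cite{BL} in the following quantitative form.

{\bf ASSUMPTION}

(a) For some fixed $k$, $\ \la_{\min}\big(\sum_{j=0}^{k-1}F^jAA'(F')^j\big)\ge e^{-o(p)}$.

(b) $\lim_{\delta\downarrow0}\omega(\delta)=0$, where, with $\la_i$ and $\la_j$ running over the eigenvalues in $\HH$,
\[
\omega(\delta)=\limsup_{p\to\infty}\ \max_i\ \frac1p\sum_{j\ne i}\log\Big(1+\frac{\delta}{|\la_i-\la_j|}\Big).
\]

Condition (a) implies the RANK condition, so $C_T$ is invertible a.s. Condition (b) holds, for example, if $|\la_i-\la_j|\ge c|i-j|/p$. It implies that the least gap between explosive eigenvalues is at least $e^{-o(p)}$.

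The Green function of $\HH$ and the potential of a measure $\mu$ are
\[
g(z,\zeta)=\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|,\qquad G^\mu(z)=\int g(z,\zeta)\,d\mu(\zeta).
\]
By Theorem \ref{obst} in the Appendix, there is exactly one measure $\mu_\tau$ on $\HH$ such that
\begin{equation}\label{EL}
0\le\mu_\tau\le\sigma,\qquad \Phi_\tau(z):=\tau\re z-G^{\mu_\tau}(z)\ge0\ \text{ on }\HH,\qquad \mu_\tau=\sigma\ \text{ on }\{\Phi_\tau>0\}.
\end{equation}
The function $\Phi_\tau$ is continuous, and it is nondecreasing in $\tau$. The assumptions above are in force in all four theorems below. The first two are proved in Section 5 and the other two in Section 6.

\begin{theorem}\label{main1}
Let $\hat\la_1,\dots,\hat\la_p$ be the eigenvalues of $\hat F_T$. Almost surely, for every continuous $\psi$ with compact support in $\HH$,
\[
\frac1p\sum_{j=1}^p\psi(\hat\la_j)\longrightarrow\int\psi\,d\mu_\tau .
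\]
\end{theorem}

\begin{theorem}\label{main2}
Let $a>0$. Almost surely, uniformly over the $i$ with $\re\la_i\ge a$,
\[
\dist(\la_i,\spec\hat F_T)=\exp\big(-p\,\Phi_\tau(\la_i)+o(p)\big).
\]
\end{theorem}

Thus the eigenvalues found with exponential accuracy are those in the growing region $\{\Phi_\tau>0\}$. For the next two theorems, suppose that $\re\la_i\ge a$ for all $i$ and a fixed $a>0$, and put
\begin{equation}\label{taustar}
\tau_*=\sup_{z\in\HH}\frac{G^\sigma(z)}{\re z}.
\end{equation}

\begin{theorem}\label{main3}
We have $0<\tau_*<\infty$, and the following hold almost surely.

(i) If $\tau>\tau_*$, then $\|\hat F_T-F\|=\exp(-p\,\gamma_p+o(p))$, where
\[
\gamma_p=\min_i\big(\tau\re\la_i-G^\sigma(\la_i)\big)\ge(\tau-\tau_*)a .
\]
(ii) If $\tau<\tau_*$, then $\mu_\tau(\HH)<1$. If moreover $\|M\|\,\|M^{-1}\|\le\kappa$ for a fixed $\kappa$, then $\liminf\|\hat F_T-F\|\ge a/\kappa$.
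\end{theorem}

The failure below $\tau_*$ is not peculiar to least squares.

\begin{theorem}\label{main4}
Let $F$ be normal, $A=I$, $Y_0=0$ and $\tau<\tau_*$. There is $\eta_0>0$ with the following property. Let $e^{-o(p)}\le\eta=\eta_p\le\eta_0$, and let the process be run with the drift $F_\sharp=F+\eta p^{-1/2}\Xi$, where $\Xi$ has independent standard normal entries and is independent of $W$. Then every estimator $\tilde F$ based on $(Y_t)_{t\le T}$, even one that uses $F$ and $\eta$, satisfies
\[
P\big(\|\tilde F-F_\sharp\|\le\eta/2\big)\to0 .
\]
\end{theorem}

For comparison, the guess $\tilde F=F$, which ignores the data, has error at most $3\eta$ with probability tending to one. Remark \ref{match} shows that Theorem \ref{main4} fails for every $\tau>\tau_*$.

{\bf EXAMPLE} Let $F$ be symmetric, $A=I$ and $Y_0=0$.

(i) Take $\la_i=i/p$. By Theorem \ref{real} in the Appendix, $\Phi_\tau(x)>0$ for $x\in(0,1]$ exactly when $x>1/\cosh(\tau/2)$. The density of $\mu_\tau$ is $1$ on that range, and below it the density is
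\[
\frac2\pi\arcsin\frac{x\sinh(\tau/2)}{\sqrt{1-x^2}} .
\]
(ii) Take $\la_i=1+i/p$. By the maximum principle, the supremum in (\ref{taustar}) is attained on $[1,2]$. On this interval, direct integration gives
\[
\frac{dG^\sigma}{dx}=\log\frac{4-x^2}{x^2-1},\qquad x\frac{dG^\sigma}{dx}-G^\sigma=\log\frac{(x+1)(2-x)^2}{(x-1)(x+2)^2}.
\]
The second expression changes sign only at $x=2/\sqrt3$, from positive to negative. The supremum is therefore attained there, and $\tau_*=\log8$.

\section{Reduction to an Approximation Problem}

An event holds {\em with overwhelming probability} (w.o.p.) if, for some $c>0$, it fails with probability at most $e^{-cp}$ for all large $p$. We write $X_1\prec X_2$ if $X_1\le e^{\ep p}X_2$ w.o.p.\ for every $\ep>0$. When parameters are present, the constants are uniform in them. This relation is transitive, and it is preserved by finite products and by sums of polynomially many terms. By Markov's inequality, $X\prec EX$ for $X\ge0$.

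Write $C=C_T$, $\hat F=\hat F_T$, $y=Y_T$, $S=\int_0^TdW_t\,Y_t'$ and $\ell=y'C^{-1}y$. Then $\hat F=F+ASC^{-1}$, and It\^o's formula gives
\begin{equation}\label{lyap}
\hat FC+C\hat F'=yy'-Y_0Y_0'-TAA'.
\end{equation}
For $z\in\HH$ put $x=\re z$ and
\[
R=(z-\hat F)C=(z-F)C-AS,\qquad N=R+yy'.
\]
By (\ref{lyap}), $N+N^*\ge2xC+yy'$. Hence $N$ is invertible and
\begin{equation}\label{Nb}
\|C^{1/2}N^{-1}C^{1/2}\|\le1/x,\qquad |C^{1/2}N^{-1}y|\le\sqrt\ell/x .
\end{equation}
Define
\[
\Theta(z)=\frac{\det R}{\det N}=1-y'N^{-1}y ,
\]
an analogue of Liv\v sic's characteristic function of a non-selfadjoint operator. It is holomorphic on $\HH$, and its zeros, counted with multiplicity, are the eigenvalues of $\hat F$ in $\HH$. With $v=N^{-1}y$ we have $2\re(y'v)=v^*(N+N^*)v\ge|y'v|^2$, so $|\Theta|\le1$.

Let $\II=\{i:\re\la_i\ge1/p\}$. Let $\|\cdot\|_2$ be the norm of $L^2(-\infty,T]$, and let $e_z(t)=\sqrt{2x}\,e^{z(t-T)}$, which has norm one. The deterministic counterpart of $|\Theta|^2$ is
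\begin{equation}\label{Delta}
\Delta(z)=\min_{c\in\CC^{\II}}\Big\{\Big\|e_z-\sum_{i\in\II}c_ie^{\la_it}\Big\|_2^2+|c|^2\Big\}.
\end{equation}

\begin{theorem}\label{red}
Let $K\subset\HH$ be a compact rectangle with nonempty interior. Then

(i) $\ \sup_{z\in K}|\Theta(z)|^2/\Delta(z)\prec1$;

(ii) $\ \Delta(z)\prec|\Theta(z)|^2$ for each deterministic $z\in K$, with constants uniform in $z$.
\end{theorem}

The proof rests on three lemmas and does not use assumption (b). The first lemma combines the block small ball argument of \cite{SMT} with the method of mixtures \cite{PLS}.

\begin{lemma}\label{apriori}
Each of $\|C^{-1}\|$, $\|SC^{-1/2}\|$, $\|\hat F\|$, $\ell$ and $\|C^{-1/2}FC^{1/2}\|$ is $\prec1$.
\end{lemma}

{\bf Proof.} Let $u$ be a real unit vector and $0<h\le1$. Taylor's formula and the equivalence of norms on polynomials of degree less than $k$ give
\[
\Big(\int_0^h(h-t)\,|u'e^{Ft}A|^2dt\Big)^{1/2}\ge c_kh^k\Big(\sum_{j<k}|u'F^jA|^2\Big)^{1/2}-h^{k+1}e^{o(p)} .
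\]
By (a), we can choose an integer $n$ with $p^3\le n\le e^{o(p)}$ such that, for $h=1/n$ and all $u$, the integral is at least some $v_0=e^{-o(p)}$. Put $Q_j=\int_{jh}^{(j+1)h}(u'Y_t)^2dt$. Conditionally on the past at time $jh$, the process is Gaussian, $EQ_j\ge v_0$ and $EQ_j^2\le3(EQ_j)^2$. By the Paley-Zygmund inequality, $Q_j\ge v_0/2$ with conditional probability at least $1/12$. Therefore
\[
P(u'C_1u<v_0/2)\le(11/12)^n .
\]
Take a union bound over an $e^{-2p}$-net of the sphere with $e^{O(p^2)}$ points. Since $\|C_1\|\le e^p$ w.o.p., we get $\la_{\min}(C)\ge\la_{\min}(C_1)\ge v_0/2-2e^{-p}$ w.o.p.

Let $m'$ be a row of $S$. For $\theta\in\mathbb{R}^p$ we have $E\exp(\theta'm-\theta'C\theta/2)\le1$. Integration over a standard normal $\theta$ gives
\[
E\Big[\det(I+C)^{-1/2}\exp\big(m'(I+C)^{-1}m/2\big)\Big]\le1 .
\]
As $E\Tr C\le e^{O(p)}$, we have $\log\det(I+C)=O(p^2)$ w.o.p. Hence $m'(I+C)^{-1}m=O(p^2)$ w.o.p. Since $C^{-1}\le(1+\|C^{-1}\|)(I+C)^{-1}$, this proves $\|SC^{-1/2}\|\prec1$, and $\|\hat F\|\prec1$ follows.

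Finally let $D=C^{-1/2}\hat FC^{1/2}$. By (\ref{lyap}),
\[
D+D'=C^{-1/2}(yy'-Y_0Y_0'-TAA')C^{-1/2}.
\]
Taking the trace gives $\ell\prec1$, and so $\|D+D'\|\prec1$. The identity $2\Tr(DD')=\Tr[(D+D')^2]-2\Tr(\hat F^2)$ then gives $\|D\|\prec1$. It remains to note that $C^{-1/2}FC^{1/2}=D-C^{-1/2}ASC^{-1/2}$. \qed

Next we separate the exponentials from the noise, using the limit variable $Z$ of \cite{LW,BL}. Let $M_i$ be the $i$th row of $M$. Put
\[
Z_i=M_iY_0+\int_0^\infty e^{-\la_is}M_iA\,dW_s\quad(i\in\II),\qquad Z_i=0\quad(i\notin\II).
\]
Set $Y_t=0$ for $t<0$, and let $V_t$, $t\le T$, be the vector with entries $M_iY_t-Z_ie^{\la_it}$. Given $u\in\CC^p$, put
\begin{equation}\label{corr}
w'=u'M^{-1},\qquad c_i=w_iZ_i,\qquad f(t)=\sum_{i\in\II}c_ie^{\la_it}.
\end{equation}
Then, for $t\le T$,
\begin{equation}\label{split}
u'Y_t=f(t)+w'V_t,\qquad u'(z-F)Y_t=zf(t)-\dot f(t)+w'(z-\Lambda)V_t .
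\end{equation}

\begin{lemma}\label{ZV}
We have $\|V\|_2+|V_T|\prec1$ and $\max_{i\in\II}(|Z_i|+|Z_i|^{-1})\prec1$.
\end{lemma}

{\bf Proof.} Since $M_iF^jA=\la_i^jM_iA$ and $|M_i|\ge1/\|M^{-1}\|$, assumption (a) gives $|M_iA|\ge e^{-o(p)}$. For $i\in\II$ the variable $Z_i$ is Gaussian, with $E|Z_i-EZ_i|^2=|M_iA|^2/(2\re\la_i)$. So $E|Z_i|^2\le e^{o(p)}$, and the real or the imaginary part of $Z_i$ has a density bounded by $e^{o(p)}$. This proves the second claim.

For $i\in\II$, the $i$th entry of $V_t$ equals $-\int_t^\infty e^{\la_i(t-s)}M_iA\,dW_s$ if $t\ge0$, and $-Z_ie^{\la_it}$ if $t<0$. For $i\notin\II$ we have $|e^{\la_it}|\le e^{T/p}$ on $[0,T]$. Hence $E\|V\|_2^2+E|V_T|^2\le e^{o(p)}$. \qed

The third lemma is the least singular value bound. Call $z$ {\em regular} if $P(z\in\spec\hat F)=0$. The finite measure $E\sum_j\delta_{\hat\la_j}$ has at most countably many atoms, so all but countably many $z$ are regular.

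\begin{lemma}\label{lsv}
For regular $z\in K$ we have $X:=\|C^{1/2}R^{-1}\|\prec1$, with constants uniform in $z$.
\end{lemma}

{\bf Proof.} Fix $h\in(0,1)$ and $j\le p$. All estimates below are uniform in $h$, $j$ and $z$. Let $A_j$ be the $j$th column of $A$, and put
\[
\phi(t)=\frac{(t-T+h)_+}{h},\qquad \xi=W^j_T-W^j_{T-h},\qquad q_t=\int_0^te^{F(t-s)}A_j\dot\phi(s)\,ds .
\]
Let $\tilde W$ be the process on $[0,T]$ obtained by subtracting $\xi\phi$ from the $j$th coordinate of $W$. It is independent of $\xi$, and $Y=\tilde Y+\xi q$ with $\tilde Y$ a function of $\tilde W$. Approximating $S$ by Riemann sums shows that $R$ is a polynomial in $\xi$ of degree at most two, with coefficients that are functions of $\tilde W$. Its derivative in $\xi$ is
\[
R_\xi=(z-F)\int_0^T(q_tY_t'+Y_tq_t')\,dt-A\int_0^TdW_t\,q_t'-A_j\bar Y',\qquad \bar Y=\frac1h\int_{T-h}^TY_t\,dt .
\]
Given $\tilde W$, $\det R$ is a polynomial in $\xi$ of degree at most $2p$, which is a.s.\ nonzero because $z$ is regular. Its logarithmic derivative $\Tr(R^{-1}R_\xi)$ is the sum of $1/(\xi-s)$ over its roots $s$. The $N(0,h)$ variable $\xi$ lies within $\delta\sqrt h$ of some root with conditional probability at most $2p\delta$. Hence
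\begin{equation}\label{logder}
|\Tr(R^{-1}R_\xi)|\prec h^{-1/2}.
\end{equation}

We now show that this trace is close to $-y'R^{-1}A_j$. The definition of $R$ gives
\begin{equation}\label{RzF}
R^{-1}(z-F)=C^{-1}+R^{-1}ASC^{-1}.
\end{equation}
By Lemma \ref{apriori}, $\|R^{-1}\|\prec X$ and therefore $\|R^{-1}(z-F)C^{1/2}\|\prec1+X$. Also $\int_0^T|q_t|^2dt\le he^{o(p)}$ and $\int_0^T|C^{-1/2}Y_t|^2dt=p$. The Cauchy-Schwarz inequality and the It\^o isometry give
\begin{align*}
\Big|\int_0^TY_t'R^{-1}(z-F)q_t\,dt\Big|&\prec h^{1/2}X,\\
\Big|\int_0^Tq_t'R^{-1}(z-F)Y_t\,dt\Big|&\prec h^{1/2}(1+X),\\
\Big|\Tr\Big(R^{-1}A\int_0^TdW_t\,q_t'\Big)\Big|&\prec h^{1/2}X .
\end{align*}
Moreover $y-\bar Y=\int\phi\,dY=F\int\phi Y\,dt+A\int\phi\,dW$. Since $\|C^{-1/2}FC^{1/2}\|\prec1$, it follows that $|C^{-1/2}(y-\bar Y)|\prec h^{1/2}$. So $|(y-\bar Y)'R^{-1}A_j|\prec h^{1/2}X$. Inserting these four bounds in (\ref{logder}) and summing over $j$, we obtain
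\[
|y'R^{-1}A|\prec h^{-1/2}+h^{1/2}X .
\]

The identity $R^{-1}=N^{-1}+N^{-1}yy'R^{-1}$ and (\ref{Nb}) give the same bound for $\|C^{1/2}R^{-1}A\|$. By (\ref{RzF}) it then holds for $\|C^{1/2}R^{-1}(z-F)\|$. Because
\[
F^mA=z^mA-(z-F)\sum_{l<m}z^{m-1-l}F^lA,
\]
it also holds for $\|C^{1/2}R^{-1}F^mA\|$, $m<k$. Assumption (a) now yields $X\prec h^{-1/2}+h^{1/2}X$. Given $\ep>0$, take $h=e^{-4\ep p}$. Then $X\le e^{3\ep p}+e^{-\ep p}X$ w.o.p., and since $X$ is finite, $X\le2e^{3\ep p}$ w.o.p. \qed

{\bf Proof of Theorem \ref{red}.} (i) We use an $L^2$ Markov inequality for exponential sums (cf.\ \cite{BEZ}). Let $\partial$ denote differentiation on the span of $e_z$ and the $e^{\la_it}$, $i\in\II$, in $L^2(-\infty,T]$. Its eigenvalues are bounded. The operator $\partial+\partial^*$ has quadratic form $|\psi(T)|^2$. So it has rank one, and its norm equals its trace, which is $O(p)$. In an orthonormal basis in which $\partial$ is upper triangular, the entries of $\partial$ above the diagonal are those of $\partial+\partial^*$. Hence, on this span,
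\begin{equation}\label{markov}
\|\dot\psi\|_2+|\psi(T)|\le O(p)\,\|\psi\|_2 .
\end{equation}

Let $c$ attain the minimum in (\ref{Delta}), and put $d=\Delta(z)^{1/2}$. Choose $w_i=c_i/Z_i$ for $i\in\II$ and $w_i=0$ otherwise, and define $u$ and $f$ by (\ref{corr}). The function $\psi=f-e_z$ satisfies $\|\psi\|_2\le d$ and $zf-\dot f=z\psi-\dot\psi$. By (\ref{split}), (\ref{markov}) and Lemmas \ref{apriori} and \ref{ZV}, there is a random $L\prec1$, not depending on $z\in K$, such that
\[
|u'y-\sqrt{2x}|\le Ld,\qquad |u'RC^{-1/2}|\le\|u'(z-F)Y\|_2+|u'ASC^{-1/2}|\le Ld .
\]
Now $RN^{-1}y=\Theta y$, so (\ref{Nb}) gives $|\Theta|\,|u'y|\le Ld\sqrt\ell/x$. Since $|\Theta|\le1$, we get $\sqrt{2x}\,|\Theta|\le Ld(1+\sqrt\ell/x)$, which proves (i).

(ii) Let $z$ be regular and take $u'=y'N^{-1}$. Then $u'R=\Theta y'$ and $u'y=1-\Theta$. Lemma \ref{lsv} gives
\[
|u|=|\Theta|\,|y'R^{-1}|\le|\Theta|\sqrt\ell\,X\prec|\Theta| .
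\]
Consequently
\[
\|u'(z-F)Y\|_2=|\Theta y'C^{-1/2}+u'ASC^{-1/2}|\prec|\Theta| .
\]
Define $c$ and $f$ by (\ref{corr}). By (\ref{split}) and Lemma \ref{ZV}, each of $|c|$, $|f(T)-1|$ and $\|zf-\dot f\|_2$ is $\prec|\Theta|$. Young's inequality, applied to
\[
f(t)=f(T)e^{z(t-T)}+\int_t^Te^{z(t-s)}(zf-\dot f)(s)\,ds,
\]
gives $\|\sqrt{2x}\,f-e_z\|_2\prec|\Theta|$. Using $\sqrt{2x}\,c$ in (\ref{Delta}), we obtain $\Delta(z)\prec|\Theta(z)|^2$. Both sides are continuous in $z$, and the regular points are dense in $K$. By Fatou's lemma, the bound on $P(\Delta(z)>e^{\ep p}|\Theta(z)|^2)$ extends to every $z\in K$. \qed

\section{The Approximation Problem in High Dimension}

This section is deterministic. For $z\in\HH$, let $i(z)\in\II$ be an index that minimizes $|z-\la_i|$ over $\II$.

\begin{theorem}\label{asym}
Uniformly for $z$ in compact subsets of $\HH$, with $i=i(z)$,
\[
\Delta(z)^{1/2}=\exp\big(-p\,G^{\mu_\tau}(z)+o(p)\big)\,\big(e^{-p\Phi_\tau(\la_i)}+|z-\la_i|\big).
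\]
\end{theorem}

For $J\subset\II$, let $H_J$ be the Gram determinant of the functions $e^{\la_jt}$, $j\in J$, in $L^2(-\infty,T]$, with $H_\emptyset=1$. Cauchy's determinant formula gives
\begin{equation}\label{cauchy}
H_J=\prod_{j\in J}\frac{e^{2T\re\la_j}}{2\re\la_j}\ \exp\Big(-\sum_{i,j\in J,\ i\ne j}g(\la_i,\la_j)\Big).
\end{equation}
Put $\sigma_J=p^{-1}\sum_{j\in J}\delta_{\la_j}$ and
\[
\EE(\mu)=\int G^\mu\,d\mu-2\tau\int\re\zeta\,d\mu(\zeta).
\]
We need the following consequence of assumption (b).

\begin{lemma}\label{pot}
For $0\le\mu\le\sigma$, the potential $G^\mu$ is continuous on $\HH$ and tends to zero at the imaginary axis and at infinity. The functional $\EE$ is vaguely continuous on $\{\mu:0\le\mu\le\sigma\}$. If $J=J_p\subset\II$ and $\sigma_J\to\mu$ vaguely along a subsequence, then $\mu\le\sigma$ and, along this subsequence,
\begin{equation}\label{unif}
\sup_{z\in\HH}\Big|\frac1p\sum_{j\in J\setminus\{i(z)\}}g(z,\la_j)-G^\mu(z)\Big|\to0,\qquad \frac{\log H_J}{p^2}\to-\EE(\mu).
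\end{equation}
\end{lemma}

{\bf Proof.} Let
\[
g_\delta(z,\zeta)=\frac12\log\Big(1+\frac{4\re z\,\re\zeta}{|z-\zeta|^2+\delta^2}\Big).
\]
Then $g_\delta\uparrow g$ as $\delta\downarrow0$, and $g-g_\delta\le\log(1+\delta/|z-\zeta|)$. For $|\zeta|\le\rho$ the kernel $g_\delta$ is uniformly continuous, vanishes when either point is on the imaginary axis, and tends to zero uniformly as $z\to\infty$. Hence, for measures of mass at most one on $\{|\zeta|\le\rho\}$, vague convergence on $\HH$ implies uniform convergence of their $g_\delta$-potentials.

For $j\in\II\setminus\{i(z)\}$ we have $|z-\la_j|\ge|\la_{i(z)}-\la_j|/2$. Therefore
\[
\limsup_{p\to\infty}\ \sup_{z\in\HH}\ \frac1p\sum_{j\in\II\setminus\{i(z)\}}(g-g_\delta)(z,\la_j)\le\omega(2\delta).
\]
Pass to the limit $p\to\infty$ with the smaller, bounded kernel $g_{\delta_1}-g_\delta$, $\delta_1<\delta$, and then let $\delta_1\downarrow0$. This gives $\int(g-g_\delta)(z,\zeta)\,d\sigma(\zeta)\le\omega(2\delta)$ for every $z$. By (b), replacing $g$ with $g_\delta$ thus causes a uniformly small error in all the sums and potentials concerned. This proves the continuity statements and the first limit in (\ref{unif}). The second follows from the first at the points $z=\la_i$, from (\ref{cauchy}), and from $\sum_{j\in\II}|\log(2\re\la_j)|=O(p\log p)$. \qed

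{\bf Proof of Theorem \ref{asym}.} In $L^2\oplus\CC^{\II}$, $\Delta(z)$ is the squared distance from $(e_z,0)$ to the span of the vectors $(e^{\la_jt},{\bf 1}_j)$, where the ${\bf 1}_j$ are the coordinate vectors. It is therefore a ratio of two Gram determinants. Expanding both in principal minors and using Cauchy's formula, we get
\begin{equation}\label{ratio}
\Delta(z)=\frac{\sum_{J\subset\II}H_J\exp\big(-2\sum_{j\in J}g(z,\la_j)\big)}{\sum_{J\subset\II}H_J}.
\end{equation}

Every $\mu\le\sigma$ is the vague limit of some sequence $\sigma_{J_p}$. To see this, divide a compact part of $\HH$ into small cells $Q$ with $\sigma(\partial Q)=0$, keep a proportion $\mu(Q)/\sigma(Q)$ of the eigenvalues in each cell of positive mass, and use a diagonal argument. So $H_{\max}=\max_JH_J$ satisfies $\liminf p^{-2}\log H_{\max}\ge-\EE(\mu_\tau)$.

Call $J$ {\em heavy} if $H_J\ge e^{-p^{3/2}}H_{\max}$. By Lemma \ref{pot}, every vague limit point of $\sigma_{J_p}$ along heavy sets minimizes $\EE$. By Theorem \ref{obst} it equals $\mu_\tau$. Hence, uniformly over heavy $J$ and $z\in\HH$,
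\begin{equation}\label{heavy}
\sum_{j\in J\setminus\{i(z)\}}g(z,\la_j)=p\,G^{\mu_\tau}(z)+o(p).
\end{equation}
For arbitrary $J$ this sum lies between $0$ and $O(p)$, by (\ref{unif}) for $J=\II$.

Fix $z$ and let $i=i(z)$. For $J\not\ni i$ put
\begin{equation}\label{theta}
\theta_J=\frac{H_{J\cup\{i\}}}{H_J}=\frac{e^{2T\re\la_i}}{2\re\la_i}\exp\Big(-2\sum_{j\in J}g(\la_i,\la_j)\Big).
\end{equation}
Then $|\log\theta_J|=O(p)$. If $J$ is heavy, (\ref{heavy}) at the point $\la_i$ gives $\theta_J=e^{2p\Phi_\tau(\la_i)+o(p)}$. Pairing $J$ with $J\cup\{i\}$ in (\ref{ratio}) gives
\[
\Delta(z)=\frac{\sum_{J\not\ni i}H_J\exp\big(-2\sum_{j\in J}g(z,\la_j)\big)\big(1+\theta_Je^{-2g(z,\la_i)}\big)}{\sum_{J\not\ni i}H_J(1+\theta_J)} .
\]
In both sums, the factor multiplying $H_J$ lies between $e^{-O(p)}$ and $e^{O(p)}$. Deleting $i$ from a maximizing set leaves a set $J$ with $H_J\ge e^{-O(p)}H_{\max}$. There are at most $2^p$ sets, so those that are not heavy contribute a vanishing proportion of each sum. Thus
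\[
\Delta(z)=e^{-2pG^{\mu_\tau}(z)+o(p)}\ \frac{1+e^{2p\Phi_\tau(\la_i)}|z-\la_i|^2/|z+\bar\la_i|^2}{1+e^{2p\Phi_\tau(\la_i)}} .
\]
The theorem follows, because $\Phi_\tau\ge0$ and $\re z\le|z+\bar\la_i|\le|z|+\rho$. \qed

\section{Eigenvalues of the Estimator in the Right Half Plane}

We combine Theorems \ref{red} and \ref{asym} by means of the Borel-Cantelli lemma. Put
\[
\Psi(z)=e^{-pG^{\mu_\tau}(z)}\big(e^{-p\Phi_\tau(\la_{i(z)})}+|z-\la_{i(z)}|\big).
\]
Let $K\subset\HH$ be compact, and let $K_p\subset K$ be deterministic sets with $O(p)$ points. Almost surely,
\begin{equation}\label{two}
|\Theta|\le e^{o(p)}\Psi\ \text{ uniformly on }K,\qquad |\Theta|\ge e^{-o(p)}\Psi\ \text{ uniformly on }K_p .
\end{equation}

{\bf Proof of Theorem \ref{main1}.} The functions $u_p=p^{-1}\log|\Theta|$ are subharmonic and nonpositive on $\HH$, and there $\nabla^2u_p=2\pi p^{-1}\sum_j\delta_{\hat\la_j}$. By (\ref{two}), almost surely $u_p\le-G^{\mu_\tau}+o(1)$ locally uniformly.

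The $p^{-2}$-neighbourhoods of $\spec F$ have summable areas. So there is a countable dense subset of $\HH$, each point of which lies in only finitely many of them. By (\ref{two}), almost surely $u_p\to-G^{\mu_\tau}$ at every point of this subset.

We use the following compactness theorem \cite[Theorem 4.1.9]{Ho}. A sequence of subharmonic functions on a domain that is bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $u$. Along that subsequence, $\limsup u_p\le u$ at every point.

In our case any such limit satisfies $u\le-G^{\mu_\tau}$ almost everywhere. It also satisfies $u\ge-G^{\mu_\tau}$ on a dense set, and hence everywhere, since $u$ is upper semicontinuous and $G^{\mu_\tau}$ is continuous. So $u_p\to-G^{\mu_\tau}$ in $L^1_{\rm loc}$. Taking Laplacians, and using $\nabla^2G^{\mu_\tau}=-2\pi\mu_\tau$, we obtain the theorem. \qed

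{\bf Proof of Theorem \ref{main2}.} By (b), we can choose $r=r_p\to0$ with $r\ge e^{-o(p)}$ and with $r$ less than half the least gap between explosive eigenvalues. Fix $\ep>0$. For $\re\la_i\ge a$ put
\[
f_i(z)=e^{pG^{\mu_\tau}(\la_i)}\Theta(z),\qquad d_i=e^{-p\Phi_\tau(\la_i)}\le1,\qquad s_i=e^{7\ep p}d_i .
\]
On the disc $|z-\la_i|\le r$ we have $i(z)=i$ and $G^{\mu_\tau}(z)=G^{\mu_\tau}(\la_i)+o(1)$. By (\ref{two}), almost surely, for all large $p$ and all such $i$,
\begin{gather*}
|f_i(z)|\le e^{\ep p}(d_i+|z-\la_i|)\quad\text{for }|z-\la_i|\le r,\\
|f_i(\la_i)|\ge e^{-\ep p}d_i,\qquad\text{and}\qquad |f_i(\la_i+s_i/2)|\ge e^{-\ep p}s_i/2\quad\text{if }s_i\le r .
\end{gather*}
By Cauchy's estimate, the derivative of $f_i$ is at most $4e^{\ep p}/r$ on $|z-\la_i|\le r/2$. Therefore
\[
\dist(\la_i,\spec\hat F)\ge e^{-2\ep p}rd_i/4 .
\]

For the upper bound, first let $s_i\le r$, and suppose that $f_i$ has no zero in $|z-\la_i|<s_i$. Then $v=\log(2e^{\ep p}s_i/|f_i|)$ is harmonic and nonnegative on this disc. We have $v(\la_i)\ge7\ep p$ and $v(\la_i+s_i/2)\le2\ep p+\log4$. For large $p$ this contradicts Harnack's inequality $v(\la_i)\le3v(\la_i+s_i/2)$. So the distance is at most $s_i$.

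If $s_i>r$, then $d_i\ge e^{-8\ep p}$ for large $p$. By Lemma \ref{apriori}, the distance is then at most $\rho+\|\hat F\|\le e^{\ep p}\le e^{9\ep p}d_i$. As $\ep$ is arbitrary, the theorem follows. \qed

\section{The Threshold for Consistency}

In this section $\re\la_i\ge a$ for all $i$. Thus $\sigma$ is a probability measure, and $\II=\{1,\dots,p\}$ for large $p$.

{\bf Proof of Theorem \ref{main3}.} The potential $G^\sigma$ is positive and bounded. For $\re z\le a/2$ and $\zeta$ in the support of $\sigma$, we have $g(z,\zeta)\le2\re z\re\zeta/|z-\zeta|^2\le8\rho\re z/a^2$. Hence $0<\tau_*<\infty$.

\underline{Case 1:} $\tau>\tau_*$. The measure $\sigma$ satisfies (\ref{EL}), so $\mu_\tau=\sigma$ and $\gamma_p=\min_i\Phi_\tau(\la_i)$. Let $H$ be the Gram matrix of all the $e^{\la_it}$. By (\ref{theta}) and (\ref{unif}),
\[
(H^{-1})_{ii}=H_{\II\setminus\{i\}}/H_\II=e^{-2p\Phi_\tau(\la_i)+o(p)} .
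\]
So $\la_{\min}(H)\ge1/\Tr(H^{-1})\ge e^{2p\gamma_p-o(p)}$. In the notation of (\ref{corr}) and (\ref{split}), for every $u$,
\[
\|u'Y\|_2\ge\la_{\min}(H)^{1/2}|c|-|w|\,\|V\|_2 .
\]
As $\gamma_p$ is bounded away from zero, Lemma \ref{ZV} gives $\|C^{-1/2}\|\prec e^{-p\gamma_p}$. By Lemma \ref{apriori}, $\|\hat F-F\|=\|ASC^{-1}\|\prec e^{-p\gamma_p}$.

Consequently the closed discs of radius $\|M\|\,\|M^{-1}\|\,\|\hat F-F\|$ about the $\la_i$ are eventually disjoint. By the Bauer-Fike theorem and continuity along the segment from $F$ to $\hat F$, each disc contains an eigenvalue of $\hat F$. Theorem \ref{main2} now gives $\|\hat F-F\|\ge e^{-p\gamma_p-o(p)}$.

\underline{Case 2:} $\tau<\tau_*$. Now $\sigma$ violates (\ref{EL}), so $\mu_\tau\ne\sigma$ and $\mu_\tau(\HH)<1$. Suppose that $\kappa\|\hat F-F\|\le a_1<a$ along a subsequence. By the Bauer-Fike theorem, all eigenvalues of $\hat F$ then stay in one compact subset of $\HH$. Theorem \ref{main1} gives $\mu_\tau(\HH)=1$, a contradiction. \qed

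{\bf Proof of Theorem \ref{main4}.} We first show that $\la_{\min}(C)=O(p)$ w.o.p. Fix $z\in\HH$ with $G^\sigma(z)>\tau x$, where $x=\re z$, and take $\eta_0\le a/6$. We work on the event $\|\Xi\|\le3\sqrt p$, which holds w.o.p. There the symmetric part of $F_\sharp$ is at least $(a/2)I$, so $\|e^{-F_\sharp t}\|\le e^{-at/2}$ for $t\ge0$.

The singular values of $z\pm F$ are $|z\pm\la_i|$, and the spectrum of $F$ is closed under conjugation. By Weyl's inequality,
\begin{equation}\label{big}
\Big|\frac{\det(z+F_\sharp)}{\det(z-F_\sharp)}\Big|\ge\prod_i\frac{|z+\bar\la_i|-3\eta_0}{|z-\la_i|+3\eta_0}\ge e^{Tx+c_0p}
\end{equation}
for some $c_0>0$ and all large $p$, provided $\eta_0$ is small. Indeed, $p^{-1}$ times the logarithm of the product converges to an integral against $\sigma$, and this integral increases to $G^\sigma(z)$ as $\eta_0\downarrow0$.

We also have $\|(z-F_\sharp)^{-1}\|\prec1$. The norm of the $i$th row of the inverse is the reciprocal of the modulus of the inner product of the $i$th column of $z-F_\sharp$ with a unit normal to the other columns. Given those columns, the real or the imaginary part of this inner product is Gaussian with variance at least $\eta^2/(2p)$, which proves the claim.

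Put
\[
Z=\int_0^\infty e^{-F_\sharp s}dW_s,\qquad b=e^{F_\sharp T}Z,\qquad B=\int_{-\infty}^Te^{F_\sharp t}ZZ'e^{F_\sharp't}dt .
\]
Then $|Z|\prec1$ and $F_\sharp B+BF_\sharp'=bb'$. Suppose that $\la_{\min}(B)\ge1$. It follows that $|B^{-1}b|^2\le b'B^{-1}b=2\Tr F_\sharp=O(p)$. The function
\[
f(t)=b'B^{-1}(z-F_\sharp)^{-1}e^{F_\sharp t}Z
\]
then satisfies $|f(0)|\prec1$ and $\|zf-\dot f\|_2^2=b'B^{-1}b=O(p)$. Integrating the derivative of $e^{-zt}f(t)$ over $[0,T]$ gives $|f(T)|\prec e^{Tx}$. On the other hand, $z-F_\sharp+bb'B^{-1}=B(z+F_\sharp')B^{-1}$, so
\[
1+f(T)=\frac{\det(z+F_\sharp)}{\det(z-F_\sharp)} .
\]
Comparison with (\ref{big}) shows that $\la_{\min}(B)<1$ w.o.p.

On $[0,T]$ we have $Y_t=e^{F_\sharp t}Z-U_t$, where $U_t=\int_t^\infty e^{-F_\sharp(s-t)}dW_s$. Given $\Xi$ and a real unit vector $u$, $u'U$ is a centred Gaussian element of $L^2[0,T]$. Its mean square norm is at most $T/a$. By Young's inequality, its covariance operator has norm at most $4/a^2$. By Gaussian concentration, its norm exceeds $\sqrt{T/a}+4\sqrt p/a$ with probability at most $e^{-2p}$. A $1/2$-net of the sphere with at most $5^p$ points shows that, w.o.p., twice this bound holds for all $u$. Taking for $u$ an eigenvector of $B$ for its least eigenvalue, we get $\la_{\min}(C)\le c_1p$ w.o.p., where $c_1$ depends only on $a$ and $\tau$. Decrease $\eta_0$ so that $c_1\eta_0^2\le1$.

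By Girsanov's formula, given the path, the rows of $F_\sharp$ are independent and Gaussian with covariance $(C+p\eta^{-2}I)^{-1}$. Now let $u$ be a unit eigenvector of $C$ for its least eigenvalue. Given the path, $F_\sharp u$ is Gaussian with covariance $s^2I$, and w.o.p.
\[
s^2=(\la_{\min}(C)+p\eta^{-2})^{-1}\ge\eta^2/(2p).
\]
Among balls of a given radius, the one centred at the mean has the largest probability. So, on this event, the conditional probability that $|\tilde Fu-F_\sharp u|\le\eta/2$ is at most $P(\chi_p^2\le p/2)$, which tends to zero. \qed

\begin{remark}\label{match}
{\rm In the setting of Theorem \ref{main4}, let $\eta$ be $p^{-2}$ times the least eigenvalue gap of $F$. By (b) this choice is admissible. On $\|\Xi\|\le3\sqrt p$, the eigenvalues move by at most $3\eta$ and the unit eigenvectors by $O(p^{-2})$. Almost surely, therefore, $F_\sharp$ satisfies the assumptions of Section 2 with the same $\sigma$. For $\tau>\tau_*$, Theorem \ref{main3} shows that $\|\hat F_T-F_\sharp\|/\eta\to0$ exponentially fast. In this experiment $\tau_*$ is thus the threshold for the best possible estimator, and least squares attains it.}
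\end{remark}

{\bf Concluding remarks and discussion}

Formula (\ref{ratio}) gives a way to read the results. Choose a subset $J$ of the true explosive eigenvalues with probability proportional to $H_J$. Then $\Delta$ is the mean square of the Blaschke product with zeros $\la_j$, $j\in J$, and Theorem \ref{red} says that the explosive spectrum of the estimator imitates this random subset. Including $\la_i$ gains $2T\re\la_i$ in log-weight and costs twice its Green interaction with the eigenvalues already included. This cost is negligible in fixed dimension, where one recovers the exponent $\la_0T$ of \cite{BL}.

Several questions remain. Theorem \ref{main1} concerns compact subsets of $\HH$, and we have not located the remaining eigenvalues of $\hat F_T$. We have not determined the width of the transition at $\tau_*$. Finally, assumption (a) forces the rank of $A$ to be proportional to $p$. It excludes the continuous autoregression of order $p$, in which the noise terms $V$ are themselves nearly dependent.

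\section{Appendix}

\subsection{The Obstacle Problem}

The arguments here are standard in potential theory. They use only Lemma \ref{pot}.

\begin{theorem}\label{obst}
Exactly one measure satisfies (\ref{EL}). It is the only minimizer of $\EE$ on $\{\mu:0\le\mu\le\sigma\}$, and $\Phi_\tau$ is nondecreasing in $\tau$.
\end{theorem}

{\bf Proof.} A minimizer exists by vague compactness and Lemma \ref{pot}. Let $\mu$ be any minimizer, and put $\Phi=\tau\re z-G^\mu$. Differentiating $\EE$ along the segment from $\mu$ to an admissible $\nu$ gives $\int\Phi\,d(\nu-\mu)\le0$. Take $\nu$ equal to $\sigma$ on $\{\Phi>0\}$ and to zero elsewhere. It follows that $\mu=\sigma$ on $\{\Phi>0\}$ and $\mu=0$ on $\{\Phi<0\}$. On the latter open set $\Phi$ is harmonic, with boundary values zero and with $\liminf\Phi\ge0$ at infinity. By the maximum principle this set is empty. So every minimizer satisfies (\ref{EL}).

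Now let $\mu^{(1)}$ and $\mu^{(2)}$ satisfy (\ref{EL}) for $\tau_1\le\tau_2$, with functions $\Phi^{(1)}$ and $\Phi^{(2)}$. On the open set $\{\Phi^{(1)}>\Phi^{(2)}\}$ we have $\mu^{(1)}=\sigma\ge\mu^{(2)}$, so $\Phi^{(1)}-\Phi^{(2)}$ is subharmonic there. It vanishes on the boundary, and its upper limit at infinity is nonpositive. The set is therefore empty. This gives monotonicity and, for $\tau_1=\tau_2$, uniqueness. \qed

\subsection{Real Eigenvalues}

For a monotone density on the real line, the problem is solved by an Abel transform, as in \cite{LL}.

\begin{theorem}\label{real}
Let $d\sigma=\varphi(x)\,dx$ on $(0,\beta)$, with $\varphi$ bounded, positive and nonincreasing. The function
\[
t(\la)=2\int_\la^\beta\frac{\varphi(x)\,dx}{\sqrt{x^2-\la^2}}
\]
is a decreasing bijection of $(0,\beta]$ onto $[0,\infty)$. Let $\alpha$ be its inverse. Then, for $0<x\le\beta$,
\[
\frac{d\mu_\tau}{dx}=\frac1\pi\int_0^{\min(\tau,t(x))}\frac{x\,ds}{\sqrt{\alpha(s)^2-x^2}},\qquad \Phi_\tau(x)=\int_0^\tau\sqrt{(x^2-\alpha(s)^2)_+}\;ds .
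\]
In particular, $\Phi_\tau(\la)>0$ if and only if $\tau>t(\la)$.
\end{theorem}

{\bf Proof.} The first claim follows from $t(\la)=2\int_1^{\beta/\la}\varphi(\la v)(v^2-1)^{-1/2}dv$. Let $\nu_r$ be the measure with density $x/(\pi\sqrt{r^2-x^2})$ on $(0,r)$. With the principal square root,
\[
G^{\nu_r}(z)=\re\big(z-\sqrt{z^2-r^2}\big).
\]
Indeed, the right side is continuous, is harmonic off $[0,r]$, and vanishes on the imaginary axis and at infinity. The jump of its normal derivative across $(0,r)$ is $-2\pi$ times the density of $\nu_r$.

For $0<c<\beta$ we have $\nu_r((c,\infty))=\pi^{-1}\int_c^\infty1_{\{\la<r\}}\la(\la^2-c^2)^{-1/2}d\la$. By Fubini's theorem and the identity $\int_c^x2\la\,[(x^2-\la^2)(\la^2-c^2)]^{-1/2}d\la=\pi$,
\[
\int_0^\infty\nu_{\alpha(s)}((c,\infty))\,ds=\frac1\pi\int_c^\beta\frac{\la\,t(\la)\,d\la}{\sqrt{\la^2-c^2}}=\sigma((c,\beta)).
\]
Thus $\sigma=\int_0^\infty\nu_{\alpha(s)}ds$. The measure $\mu=\int_0^\tau\nu_{\alpha(s)}ds$ is at most $\sigma$, and
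\[
\tau\re z-G^\mu(z)=\int_0^\tau\re\sqrt{z^2-\alpha(s)^2}\;ds\ge0 .
\]
This function vanishes on $(0,\alpha(\tau)]$, which carries $\sigma-\mu$. So $\mu$ satisfies (\ref{EL}), and $\mu=\mu_\tau$. \qed

For $\varphi=1$ on $(0,1)$ we get $\alpha(s)=1/\cosh(s/2)$. The substitution $v=\sinh(s/2)$ then gives the density in Example (i).

\end{document}
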